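# Fast replanning destroys the robustness of time-optimal and short-horizon MPC for two-input nonholonomic robots with at least four states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether nominal model predictive control (MPC) of a nonholonomic robot stays robust to additive disturbances as the sampling period $\delta$ tends to zero. The robot is an analytic driftless system with two inputs, a symmetric polygonal or smooth input set, and standard bracket conditions. Two schemes are studied: time-optimal MPC towards a point or a small ball, and quadratic-cost MPC with a zero terminal constraint and a horizon that is short relative to the state weight. With three states, both are locally input-to-state stable, uniformly in $\delta$. With four or more states, neither is. A worst-case disturbance of size $O(\delta)$ makes the controller itself drive the robot from within $O(\delta)$ of the target to a distance independent of $\delta$. For an arbitrary cost, a small terminal ball and a short horizon, the disturbance margin for recursive feasibility is bounded away from zero with three states and is $O(\delta^2)$ with more. This order is exact when the degree of nonholonomy is three. Retaining the previous plan restores the robustness of the time-optimal scheme.

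*Keywords:* Model predictive control (MPC); Inherent robustness; Nonholonomic systems; Abnormal minimizers.

## 1. Introduction

Parking and docking of wheeled robots are often carried out by repeated planning. An optimal trajectory to the target is computed from the measured state, its beginning is executed, and the computation is repeated. With a terminal constraint, this is one of the oldest stabilizing forms of MPC [2], and its sampled-data version applies to nonholonomic systems [3]. Without a terminal constraint, quadratic costs can fail for such systems [4], which has led to tailored designs [5,6]. Since the prediction ignores disturbances, replanning is the only source of feedback, and one expects that replanning more often can only help.

Sun, Dai, Liu, Xia and Johansson [1] raised the question of how robust nominal MPC is for nonholonomic robots. For the unicycle, they proved recursive feasibility and input-to-state stability (ISS) of a tube scheme and of a scheme that restarts from the measured state. Both control a fully actuated head point. Their analysis therefore leaves open the regulation of the full state, and robots with more states, such as a unicycle pulling a trailer.

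General results on inherent robustness use continuity of a Lyapunov function at a fixed sampling period, or a terminal region with a suitable decrease property [7,8]. The nonrobust examples of [9] are in discrete time and have discontinuous value functions. For feedback built from a regularized control Lyapunov function, additive disturbances are tolerated at arbitrarily high sampling rates [10], and it is measurement noise that limits the rate [11]. A robust, nearly time-optimal hybrid feedback for driftless systems was obtained in [12], assuming that there are no singular, or abnormal, minimizers.

With two inputs and at least four states, abnormal minimizers are typical [13,14]. The geometry of reachable sets near them was studied in [15,16], and they are responsible for the failure of Lipschitz continuity of the minimum time [17]. This failure invalidates the usual robustness proof, but it does not say what the closed loop does.

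We show that the closed loop runs away. Under Assumption 1 below, the following results hold for $n$ states.

* Time-optimal MPC towards a point or a small ball is locally ISS uniformly in $\delta$ if and only if $n=3$ (Theorem 1).
* The same is true of quadratic-cost MPC with a zero terminal constraint, provided that $T^2\|Q\|$ is small, where $T$ is the horizon and $Q$ the state weight (Theorem 2).
* For any cost, a small terminal ball and a short horizon, the feasibility margin is $O(\delta^2)$ when $n\ge4$. The order is exact for degree of nonholonomy three (Theorem 3).

These failures occur with exact measurements, global optimization and no obstacles. To our knowledge, this mechanism of instability has not been described before.

Section 2 formulates the problem. Section 3 determines how nearly optimal paths begin near an abnormal curve. Sections 4 and 5 treat the two schemes, Section 6 gives a closed-form example, and Section 7 concludes.

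*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|u\|_P^2=u^{\mathrm T}Pu$, and $s^+=\max\{s,0\}$. Covectors are row vectors. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system and the design parameters, but never on $\delta$ or the disturbance.

## 2. Problem formulation and preliminaries

### 2.1 Kinematics of the robot

Consider
$$\dot\xi=u_1X_1(\xi)+u_2X_2(\xi)+d,\qquad u\in\mathbb U,\quad \|d\|\le\eta, \tag{1}$$
where $\xi\in\mathbb R^n$, $n\ge3$, the vector fields are real analytic, and $u,d$ are measurable. The nominal system has $d=0$. Write $Xu=u_1X_1+u_2X_2$ and $X_3=[X_1,X_2]$. The following is assumed throughout.

**Assumption 1.**

(i) $\mathbb U=-\mathbb U$ is a compact convex neighborhood of $0$ that is a polygon or has $C^\infty$ boundary.

(ii) $X_1,X_2,X_3$ are independent at $0$, and the brackets of length at most $r$ span $\mathbb R^n$ there. The least such $r$ is the degree of nonholonomy.

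(iii) If $n\ge4$, then $[X_1,X_3]$ or $[X_2,X_3]$ lies outside the span of $X_1,X_2,X_3$ at $0$.

The unicycle of [1], with heading $\theta$ and constraint $|u_1|/a+|u_2|/b\le1$, satisfies this with $n=3$. Attach a trailer of length $l$ and heading $\psi$, so that $\dot\psi=(u_1/l)\sin(\theta-\psi)$. Then $[X_1,X_3]=-l^{-2}\partial_\psi$, and the assumption holds with $n=4$ and $r=3$.

### 2.2 Control objective

The target is $\Omega=\{\xi:\|\xi\|\le\varepsilon\}$, where $\varepsilon\ge0$ is fixed and sufficiently small. Let $|\xi|_\Omega$ be the Euclidean distance to $\Omega$, and let $t_k=k\delta$.

**Algorithm 1 (nominal MPC).** At each $t_k$, solve an optimal control problem for the nominal system from $\xi(t_k)$. Apply an optimal input in open loop on $[t_k,t_{k+1})$.

**Definition 1.** A scheme is *uniformly ISS* if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that
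$$|\xi(t)|_\Omega\le\beta(|\xi(0)|_\Omega,t)+\alpha(\eta),\qquad t\ge0,$$
for all sufficiently small $\delta$, $\eta$ and $|\xi(0)|_\Omega$, all disturbances, and all choices among optimal inputs.

### 2.3 Preliminaries

All arguments take place near the origin. Let $N$ be either the norm with unit ball $\mathbb U$ or a norm $\|\cdot\|_P$. A *path* is a nominal trajectory with $N(u)=1$ almost everywhere, and its *length* is its duration. The least length $D(\xi,\xi')$ of a path from $\xi$ to $\xi'$ satisfies, by the ball-box theorem [18],
$$c\|\xi-\xi'\|\le D(\xi,\xi')\le C\|\xi-\xi'\|^{1/r}. \tag{2}$$

Over a bounded time $t$, a disturbance moves the state by at most $C\eta t$ from the nominal trajectory $\tilde\xi$ with the same input. Conversely, for small $\delta$, the curve $\tilde\xi(t)+(t-t_k)\Delta/\delta$ solves (1) on $[t_k,t_{k+1}]$ with the same input and
$$\|d\|\le2\|\Delta\|/\delta. \tag{3}$$
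Thus (3) is the price of displacing the next sampled state by $\Delta$.

If $\lambda$ solves the adjoint equation $\dot\lambda=-\lambda\sum_i u_i\,\partial X_i/\partial\xi$ along a nominal trajectory, then for every vector field $Y$,
$$\tfrac{d}{dt}(\lambda Y)=\textstyle\sum_i u_i\,\lambda[X_i,Y]. \tag{4}$$
In particular, the functions $\varphi_i=\lambda X_i$ satisfy $\dot\varphi_1=-u_2\varphi_3$ and $\dot\varphi_2=u_1\varphi_3$.

The positive results rest on the next lemma.

**Lemma 1.** *Let $n=3$, and let $\gamma$ be a path from $\xi$ to $\xi'$ whose length $\Lambda>0$ is small and satisfies $\Lambda\le2D(\xi,\xi')$. For all sufficiently small $\Delta$, a path from $\xi+\Delta$ to $\xi'$ is obtained by inserting into the input of $\gamma$ three arcs of total length at most $C\|\Delta\|/\Lambda$.*

**Proof.** Let $Y_i(t)$, $i=1,2$, be $X_i(\gamma(t))$ transported back to $\xi$ by the linearized flow. We claim that, for a small fixed $\theta>0$, every unit covector $\lambda(0)$ satisfies $\max_{i,t}|\lambda(0)Y_i(t)|\ge\theta\Lambda$.

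Otherwise $|\varphi_1|,|\varphi_2|\le\theta\Lambda$ along $\gamma$. Since $X_1,X_2,X_3$ form a frame, $|\varphi_3(0)|\ge c$. Also $\varphi_3(t)=\varphi_3(0)+O(\Lambda)$. By (4), the function $U(t)=\int_0^tu$ satisfies $\|U\|\le\mu\Lambda$ with $\mu=C(\theta+\Lambda)$. Integration by parts gives
$$\xi'=\xi+X(\xi)U(\Lambda)+O(\mu\Lambda^2).$$
A constant input therefore brings $\xi$ within $C\mu\Lambda^2$ of $\xi'$ in length $C\mu\Lambda$. By (2) with $r=2$, we get $D(\xi,\xi')\le C\sqrt\mu\,\Lambda<\Lambda/2$, a contradiction.

Hence the convex hull of the vectors $\pm Y_i(t)$ contains the ball of radius $\theta\Lambda$. Choose three of them with the largest absolute determinant. By Cramer's rule, every vector of this ball is a combination of these three with coefficients in $[-1,1]$. Insert flows of the corresponding fields at the corresponding times, and integrate backwards from $\xi'$. The derivatives of the initial point with respect to the three signed durations are, up to sign, the chosen vectors. The inverse function theorem finishes the proof. ∎

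We also use an elementary fact about Dini derivatives. A lower semicontinuous function $W$ on an open ball is $C$-Lipschitz if, at every point,
$$\limsup_{\Delta\to0}\frac{W(\xi+\Delta)-W(\xi)}{\|\Delta\|}\le C. \tag{5}$$

## 3. Nearly optimal paths along an abnormal curve

In this section $n\ge4$. Near a certain curve leading to the target, one coordinate $z$ can essentially be reduced only by reversing at a lateral offset. We prove that, from suitable states that already have such an offset, every nearly optimal plan reverses first. A disturbance that keeps restoring the error then keeps the robot in reverse.

### 3.1 Coordinates and estimates

The coordinates below are a variant of the normal form of Liu and Sussmann [14].

**Lemma 2.** *There are a point $\xi_*\in\Omega$ and smooth coordinates $(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ centered at $\xi_*$, with $z=w_1$, in which the following hold.*

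*(i) The map $u\mapsto(\dot x,\dot y)$ is invertible, and the nominal system reads $\dot w=g(x,y,w)\dot x$, where*
$$\|g\|\le C(|y|+\|w\|),\qquad g_1=y^2+O\big(|x|y^2+|y|^3+|y|\|w\|+\|w\|^2\big).$$

*(ii) Along paths, $|\dot x|\le1+C(|y|+\|w\|)$. The curve $t\mapsto(t,0,0)$, $t\le0$, is a path.*

*(iii) Points $\xi\in\Omega$ in the chart satisfy $z\le-\|\xi-\xi_*\|^2$.*

**Proof.** For a covector $\lambda$, put $\varphi_{i3}=\lambda[X_i,X_3]$ and $\nu=(-\varphi_{23},\varphi_{13})$. By Assumption 1, there is a smooth unit covector field $\lambda_0$ near $0$ with $\varphi_1=\varphi_2=\varphi_3=0$ and $\nu\ne0$. The contraction principle gives a point $\xi_*=\varepsilon\lambda_0(\xi_*)^{\mathrm T}$.

Solve the nominal and adjoint equations with $u=\nu$ from $(\xi_*,\lambda_0(\xi_*))$. By (4), $\dot\varphi_3=\nu_1\varphi_{13}+\nu_2\varphi_{23}=0$. Hence $\varphi_1,\varphi_2,\varphi_3$ all vanish along the resulting analytic curve $\sigma$. This is the abnormal curve.

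There is a smooth covector $m(t)$ on $\mathbb R^2$ such that $|m(t)u|\le N(u)$ for all $u$, and $m(t)\nu(t)=N(\nu(t))$ for small $t\le0$. For smooth $N$, take its gradient at $\nu(t)$. For a polygon, analyticity of $\nu$ shows that a single edge serves for all small $t\le0$. Reparametrize $\sigma$ so that its input $u$ satisfies $mu=1$. Choose a smooth vector $v(t)\ne0$ with $mv=0$.

Take a hypersurface containing $\sigma$ and transverse to $Xv$, with coordinates $(x,w)$ in which $\sigma(t)=(t,0)$. Let $y$ be the flow time of the field $Xv(x)$ from this hypersurface. Then $X_1,X_2$ span the same planes as $\partial_y$ and a field $A=\partial_x+g\,\partial_w$, with $g(x,0,0)=0$. On $\sigma$ we have $dx(Xu)=mu$ for every $u$, which gives (ii).

Replace $w$ by $\Psi(x)^{-1}w$, where $\Psi'=\partial_wg(x,0,0)\Psi$ and $\Psi(0)=I$. This makes $\partial_wg(x,0,0)=0$. Since $\lambda$ annihilates $X_1,X_2$, (4) gives $\frac d{dt}(\lambda Y)=\lambda[A,Y]$ along $\sigma$. Taking $Y=\partial_{w_i}$ shows that $\lambda$ is a constant combination of the $dw_i$. After a linear change, $\lambda=dz$.

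Now $\partial_yg_1=\lambda[\partial_y,A]=0$ on $\sigma$. Moreover, $\partial_y^2g_1(0)=\lambda[\partial_y,[\partial_y,A]]$ is a positive multiple of $(v_1\varphi_{13}+v_2\varphi_{23})^2$. This is nonzero because $v$ is not parallel to $\nu$. Scaling $z$ by a positive constant proves (i).

Item (iii) is trivial for $\varepsilon=0$. For $\varepsilon>0$, points of $\Omega$ satisfy
$$\lambda_0(\xi_*)(\xi-\xi_*)\le-\|\xi-\xi_*\|^2/(2\varepsilon).$$
Apart from the choice among finitely many edges, the construction depends smoothly on $\xi_*$. Thus the second derivatives of $z$ are bounded, and $\|dz(\xi_*)\|$ is bounded below, independently of $\varepsilon$. Taylor's formula gives (iii) for small $\varepsilon$. ∎

A *$(\kappa,L)$-weight* is a function $\omega\ge1$ with $\omega(\xi_*)=1$ and Lipschitz constant at most $\kappa/L$. Only $\omega=1$ is needed for time-optimal MPC. The *excess* of a path $\gamma$ starting at $x=-L$ is
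$$\operatorname{exc}(\gamma)=\int_\gamma\omega-\int_{-L}^0\omega(s,0,0)\,ds.$$
The next estimate is modeled on the minimality argument of [14].

**Lemma 3.** *There are $\kappa_0,C>0$ with the following property. Let $0<L\le\kappa\le\kappa_0$ and $0<\ell\le\kappa L$, and let $\omega$ be a $(\kappa,L)$-weight. Let $\gamma$ be a path of length $\Lambda$ from $(-L,y_0,w_0)$ to $\Omega$ with*
$$|y_0|\le\ell,\qquad\|w_0\|^2\le\kappa\ell^3,\qquad z_0\ge-\ell^3,\qquad\operatorname{exc}(\gamma)\le\ell.$$
*Then*
$$z_0+\int y^2\le C\ell^3,\qquad |x(\Lambda)|+|y(\Lambda)|+\int(|y|+\|w\|)\le C\ell^{3/2}, \tag{6}$$
$$\int(1-\dot x)\le\operatorname{exc}(\gamma)+C\kappa\ell,\qquad-\int y^2\dot x\ge z_0-C\kappa\ell^3. \tag{7}$$

**Proof.** Since $\omega\ge1$, we have $\Lambda\le\ell+(1+C\kappa)L\le2L$. So $\gamma$ stays within $CL$ of $\xi_*$. Put
$$I=\int y^2,\qquad Z=-z(\Lambda)\ge0,\qquad J=I+Z+z_0+2\ell^3,\qquad M=\max|y|.$$
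Then $I+Z+\ell^3\le J\le C\kappa$. The Cauchy–Schwarz and Grönwall inequalities give
$$\int|y|+\max\|w\|\le C\sqrt{\kappa J}.$$
Also $M^3\le\ell^3+3\int y^2|\dot y|\le CJ$, and Lemma 2(iii) gives $|x(\Lambda)|+|y(\Lambda)|\le C\sqrt J$. By Lemma 2(i),
$$-Z-z_0=\int y^2\dot x+O(\kappa J). \tag{8}$$

Let $e=1-\dot x+C(|y|+\|w\|)$, which is nonnegative by Lemma 2(ii). With $\omega_0(x)=\omega(x,0,0)$,
$$\operatorname{exc}(\gamma)=\int\omega_0\,(1-\dot x)+\int(\omega-\omega_0)+\int_0^{x(\Lambda)}\omega_0(s)\,ds.$$
The middle term has modulus at most $C\kappa(M+\max\|w\|)$. Therefore
$$\int(1-\dot x)\le\int e\le\operatorname{exc}(\gamma)+CJ^{1/2}+C\kappa J^{1/3}. \tag{9}$$
Since $\int y^2\dot x\ge I-M^2\int e$, (8) and (9) yield
$$J\le2\ell^3+CJ^{2/3}\big(\ell+J^{1/2}+\kappa J^{1/3}\big)+C\kappa J.$$
For small $\kappa_0$, the terms $CJ^{7/6}$ and $C\kappa J$ are absorbed on the left. Hence $J\le C\ell^3$. All the claims follow, using $\ell\le\kappa^2$ in (9). ∎

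### 3.2 The limit problem

Let $K$ be the set of velocities $(\dot x,\dot y)$ at $\xi_*$ with $N(u)\le1$. It is a symmetric convex body, and $(1,0)\in K\subset\{|\dot x|\le1\}$. Its polar therefore has the form
$$\{(q,p):|q|\le1,\ -F_-(q)\le p\le F_+(q)\},$$
where $F_\pm$ are continuous, concave, nonnegative, and positive on $(-1,1)$. Set $q(\sigma)=1-2\sigma^2$ and $p_\pm(\sigma)=F_\pm(q(\sigma))$. Then
$$q(\sigma)\dot x\pm p_\pm(\sigma)\dot y\le1\qquad\text{for }(\dot x,\dot y)\in K,\ |\sigma|\le1. \tag{10}$$

Suppose that a curve attains equality almost everywhere with $\sigma=y\in(0,1)$. Then $\pm\dot y\ge(1-|q|)/p_\pm>0$. The curve thus spends no time at the countably many heights where $F_\pm$ is not differentiable. At the other heights, the left side of (10) is stationary in $q$, which forces
$$(\dot x,\dot y)=\frac{(-F_\pm'(q),\ \pm1)}{F_\pm(q)-qF_\pm'(q)},\qquad q=q(y). \tag{11}$$
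This velocity lies on $\partial K$, because it defines a supporting line of the polar. The denominator is at least $F_\pm(0)>0$ and is integrable in $y$ up to $y=1$. Consequently there is one rising and one descending equality curve, up to translations in $x$ and time.

Define the *loop* $\Gamma=(\Gamma_x,\Gamma_y)$ as follows. It rises according to (11) and reaches height $1$ at time $0$. It then moves with velocity $(-1,0)$ until time
$$\tau=\big(p_+(1)+p_-(1)\big)/4.$$
Finally, it descends according to (11), with $\Gamma_y\to0$ as $t\to t_\infty\le\infty$. For a disc, $\Gamma$ is the one-loop elastica of Martinet geometry [15]. For the diamond it is rectangular; related polygonal extremals appear in [19].

Fix a starting time $s\le\tau$ with $b=\Gamma_y(s)>0$, and put
$$E=\int_s^{t_\infty}(1-\dot\Gamma_x),\qquad\zeta=-\int_s^{t_\infty}\Gamma_y^2\dot\Gamma_x,\qquad\mathcal A(\sigma)=\int_\sigma^1p_++\int_0^1p_-.$$
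On the two branches, $dx/|dy|=p_\pm'(y)/(4y)$. Equality in (10) and an integration by parts give
$$E=2\zeta+\mathcal A(b),\qquad4\zeta=b\,p_+(b)+\mathcal A(b)-4s^+. \tag{12}$$

**Lemma 4.** *Let $(x_j,y_j)$ be curves on $[0,T_j]$, $T_j\to\infty$, that start at $\Gamma(s)$ and have velocities in $(1+o(1))K$. Suppose that*
$$y_j(T_j)\to0,\qquad\int y_j^2\le C,\qquad\int(|\dot x_j|-1)^+\to0,$$
$$\int(1-\dot x_j)\le E+o(1),\qquad-\int y_j^2\dot x_j\ge\zeta-o(1).$$
*Then $(x_j,y_j)\to\Gamma(s+\cdot)$ locally uniformly on $[0,t_\infty-s)$.*

**Proof.** It suffices to find a subsequence with this limit.

*Step 1: the best height.* For $M\ge b$, let $G(M)=2\zeta/M^2+M\mathcal A(b/M)$. Then
$$M^3G'(M)=-4\zeta+M^3\mathcal A(b/M)+bM^2p_+(b/M).$$
Since $p_+(\sigma)$ is a nonnegative concave function of $\sigma^2$, the ratio $p_+(\sigma)/\sigma^2$ is nonincreasing. So the right side is strictly increasing in $M$. By (12), it equals $4s^+$ at $M=1$, and $b=1$ whenever $s>0$. Hence $G$ has its unique minimum at $M=1$, with $G(1)=E$.

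*Step 2: a lower bound.* The numbers $M_j=\max|y_j|$ are bounded, because the $y_j$ are uniformly Lipschitz and bounded in $L^2$. Pass to a subsequence with $M_j\to M\ge b$. Let $\sigma_j=y_j/M_j$, and choose $a_j$ with $|\sigma_j(a_j)|=1$. Let $\pi_j(t)$ be the sign of $y_j(a_j)$ for $t<a_j$, and the opposite sign afterwards. Define
$$\Theta_j=1-q(\sigma_j)\dot x_j-\mathbf 1_{\{|\sigma_j|>\theta_j\}}\,\pi_j\,p_{\pi_j}(\sigma_j)\dot y_j.$$
Where $|\sigma_j|\le\theta_j$, we have $\Theta_j\ge-(|\dot x_j|-1)^+$. The remaining times have measure at most $C/\theta_j^2$, and there $\Theta_j\ge-o(1)$ by (10). If $\theta_j\to0$ slowly enough, the integral of the negative part of $\Theta_j$ tends to zero.

If $y_j(a_j)>0$, integration gives
$$\int(1-\dot x_j)=\int\Theta_j-\frac2{M_j^2}\int y_j^2\dot x_j+M_j\mathcal A(b/M_j)+o(1).$$
If $y_j(a_j)<0$, the right side has the additional term $M_j\int_0^{b/M_j}(p_++p_-)$, which is bounded away from zero. The hypotheses and Step 1 now force $y_j(a_j)>0$ for large $j$, and
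$$M=1,\qquad\int|\Theta_j|\to0,\qquad-\int y_j^2\dot x_j\to\zeta. \tag{13}$$

*Step 3: the shape of the limit.* Along a further subsequence, $a_j\to a\in[0,\infty]$, the curves converge locally uniformly to some $(x,y)$, and the velocities converge weakly. The function $\Theta_j$ is affine in the velocity. Hence, where $y\ne0$, the limit attains equality in (10) with $\sigma=y$, with the upper sign before $a$ and the lower sign after $a$.

It follows that the limit rises as $\Gamma$ does and then stays at height $1$, where equality forces the velocity $(-1,0)$. Since $\int y^2<\infty$, it leaves this height in finite time, no earlier than $a$, and then descends as $\Gamma$ does. Only the time spent at height $1$ remains to be identified.

*Step 4: the tail.* Take a time $S$ in the descent at which $y(S)>0$ is small. Integrating $\Theta_j$ over $[S,T_j]$ gives
$$\int_S^{T_j}\big(1-|q(\sigma_j)|\big)\le Cy(S)+o(1).$$
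A passage from $|\sigma_j|=1/4$ to $|\sigma_j|=1/2$ would contribute a fixed positive amount. So $|\sigma_j|\le1/2$ on this interval, and the integrand is $2\sigma_j^2$. Thus
$$\int_S^{T_j}y_j^2|\dot x_j|\le Cy(S)+o(1).$$
Let $j\to\infty$ and then $y(S)\to0$. By (13), the integral $-\int y^2\dot x$ up to the end of the descent equals $\zeta$. This integral increases strictly with the time spent at height $1$, so that time is the same as for $\Gamma(s+\cdot)$. ∎

### 3.3 Forced reversal

The next lemma provides two families of states. From both, every nearly optimal plan starts by moving away from the target. The offset $y$ increases for one family and decreases for the other.

**Lemma 5.** *For every sufficiently small $h>0$, there are $c,\kappa,C>0$ with the following property. Let $0<L\le\kappa$ and $0<y_0\le\kappa L$. For each sign, there is a path $\gamma^\pm$ to $\xi_*$ from a point*
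$$\xi^\pm(L,y_0)=(-L,y_0,w^\pm),\qquad\|w^\pm\|\le Cy_0^2,$$
*such that the following holds. Let $\omega$ be a $(\kappa,L)$-weight, and let $\gamma$ be any path from $\xi^\pm(L,y_0)$ to $\Omega$ with*
$$\int_\gamma\omega\le\int_{\gamma^\pm}\omega+\kappa y_0. \tag{14}$$
*Then the length of $\gamma$ lies in $[0.999L,1.001L]$, and for $0.95\le t/(hy_0)\le1.05$,*
$$x(t)\le-L-t/3,\qquad\pm\big(y(t)-y_0\big)\ge cy_0. \tag{15}$$

**Proof.** First choose starting times $s_\pm$ on the loop. If $\tau=0$, then $p_\pm(1)=0$, and equality in (10) shows that $\dot\Gamma_x\to-1$ near time $0$. In this case take $s_+=-2h$ and $s_-=0$. If $\tau>0$, take $s_+=-0.1h$ and $s_-=\tau-0.8h$, and use $|\dot\Gamma_x|\le1$. In both cases, for small $h$, we have $\Gamma_y(s_\pm)\ge0.99$, and for all $t\in[0.9h,1.1h]$,
$$\Gamma_x(s_\pm+t)-\Gamma_x(s_\pm)\le-0.4t,\qquad\pm\big(\Gamma_y(s_\pm+t)-\Gamma_y(s_\pm)\big)\ge2c \tag{16}$$
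with some $c>0$.

Fix a sign, write $s=s_\pm$, and let $\ell=y_0/b$. For $S\in(\tau,t_\infty)$, form a planar curve from three pieces:

1. the arc $\ell\,\Gamma|_{[s,S]}$, translated in $x$ so that it starts at $(-L,y_0)$;
2. a vertical segment down to $y=0$;
3. the $x$-axis up to the origin.

Lift this curve by solving $\dot w=g\dot x$ backwards from $w=0$, and parametrize it by length. This is the candidate for $\gamma^\pm$. By Lemma 2, its initial point and its excess satisfy
$$\|w_0\|\le C_S\ell^2,\qquad z_0=\ell^3\big(\zeta_S+O_S(\kappa)\big),\qquad\operatorname{exc}(\gamma^\pm)=\ell\big(E_S+O_S(\kappa)\big),$$
uniformly over the weights, where $\zeta_S\to\zeta$ and $E_S\to E$ as $S\to t_\infty$. Indeed, on the first two pieces $\omega=1+O(\kappa)$, and length agrees with that defined by $K$ up to a factor $1+O(L)$. On the third piece, the excess is zero.

Choose $S_j\to t_\infty$. Then choose $\kappa_j\to0$ so fast that the $O_{S_j}(\kappa_j)$ terms tend to zero and $\|w_0\|^2\le\kappa_j\ell^3$. The latter is possible because $\ell\le2\kappa_j^2$. We claim that the lemma holds with $(S_j,\kappa_j)$ for some $j$.

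Otherwise, for each $j$ there are $L$, $y_0$, a weight, and a path $\gamma_j$ that satisfies (14) and violates the conclusion. Put $B=2+E+|\zeta|$. For large $j$, Lemma 3 applies with $(B\ell,2B\kappa_j)$ in place of $(\ell,\kappa)$. The length of $\gamma_j$ is at most $(1+o(1))L$ by (14). It is at least $(1-o(1))L$ by (6) and Lemma 2(ii).

Divide $x$, $y$ and time by $\ell$, and translate in $x$. By (6), (7) and Lemma 2(ii), the rescaled curves satisfy all hypotheses of Lemma 4, so they converge to $\Gamma(s+\cdot)$. The times in (15) satisfy $t/\ell\in[0.9h,1.1h]$. Hence (16) gives (15) for large $j$, a contradiction. ∎

## 4. Time-optimal MPC

In this section $N$ is the norm with unit ball $\mathbb U$.

**Problem 1.**
$$\min_{u,\,t_f}\ t_f\qquad\text{s.t.}\quad\dot{\tilde\xi}=X(\tilde\xi)u,\quad u\in\mathbb U,\quad\tilde\xi(0)=\xi(t_k),\quad\tilde\xi(t_f)\in\Omega.$$

The input is extended by zero after $t_f$. Optimal trajectories exist and are shortest paths. The minimum time $V(\xi)$ is Hölder continuous by (2).

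**Remark 1.** For each fixed $\delta$, the scheme is robust. Indeed, (2) gives
$$V(\xi(t_{k+1}))\le\big(V(\xi(t_k))-\delta\big)^++C(\eta\delta)^{1/r}. \tag{17}$$
If $\eta\le c\delta^{r-1}$, the sampled state therefore enters $\{V\le\delta/2\}$ and stays there. The question is whether the admissible disturbance really has to vanish with $\delta$.

For comparison, we use a variant with memory. Like tube-MPC [1], it does not always restart from the measured state. Its acceptance test is in the spirit of [20].

**Algorithm 2.** At each $t_k$, solve Problem 1. Adopt the new plan if there is no unfinished stored plan, or if the new plan arrives no later than the stored one is scheduled to. Otherwise, continue with the stored input.

Without disturbances, the two algorithms coincide.

**Theorem 1.** *Under Assumption 1, for sufficiently small $\varepsilon\ge0$, the following hold for Problem 1.*

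*(i) If $n=3$, Algorithm 1 is uniformly ISS.*

*(ii) If $n\ge4$, there are $R,C>0$ with the following property. For every sufficiently small $\delta$ and every rule for choosing among optimal inputs, there are an initial state with $|\xi(0)|_\Omega\le C\delta$ and a disturbance with $\|d\|\le C\delta$ for which Algorithm 1 gives $|\xi(t)|_\Omega\ge R$ at some time $t\le C$. In particular, Algorithm 1 is not uniformly ISS.*

*(iii) For every $n\ge3$, Algorithm 2 is uniformly ISS.*

**Proof.** (i) Let $W=V^2$. Outside $\Omega$, Lemma 1 applied to a shortest path gives (5). On $\Omega$, (5) follows from (2) with $r=2$. So $W$ is Lipschitz. Since $((V-\delta)^+)^2\le(1-\delta)V^2$ for $V\le1$, we obtain
$$W(\xi(t_{k+1}))\le(1-c\delta)W(\xi(t_k))+C\eta\delta. \tag{18}$$
Moreover, $c|\xi|_\Omega^2\le W(\xi)\le C|\xi|_\Omega$. Between samples, the state moves by at most $CW(\xi(t_k))^{1/2}+C\eta\delta$. Iterating (18) keeps the state near $\Omega$ and gives
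$$|\xi(t)|_\Omega\le Ce^{-ct}|\xi(0)|_\Omega^{1/2}+C\eta^{1/2}. \tag{19}$$

(ii) Let $|\dot y|\le C_0$ along paths. Fix $h\le1/(200C_0)$ small enough for Lemma 5, and take $c,\kappa$ from that lemma. We construct the disturbance so that
$$\xi(t_k)=\xi^\pm(L_k,y_k),\qquad\varrho_k:=hy_k/\delta\in[0.97,1.03], \tag{20}$$
with the sign $+$ exactly when $\varrho_k\le1$. Start with $y_0=\delta/h$ and $L_0=2\delta/(\kappa h)$.

Suppose that (20) holds and $L_0\le L_k<\kappa/2$. Then $y_k\le\kappa L_k$, and every optimal plan satisfies (14) with $\omega=1$. Apply (15) with $t=\delta$. The nominal state after one period is $(-L_{k+1},y_{k+1},w)$, where
$$\delta/3\le L_{k+1}-L_k\le2\delta,\qquad c\le\pm\Big(\frac{y_{k+1}}{y_k}-1\Big)\le0.01. \tag{21}$$
The choice of sign keeps $\varrho_{k+1}$ in $[0.97,1.03]$.

By Lemma 2(i), $\|w\|\le Cy_k^2$. The nominal state is therefore within $Cy_k^2\le C\delta^2$ of both points $\xi^\pm(L_{k+1},y_{k+1})$. By (3), a disturbance of size $C\delta$ produces the required one. This proves (20) for $k+1$.

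By (21), $L_k$ reaches $\kappa/2$ in bounded time. The state is then within $C\delta$ of the fixed point $(-\kappa/2,0,0)$, which lies outside $\Omega$ by Lemma 2(iii). Take $R$ to be half its distance from $\Omega$.

(iii) Begin a new round at each sampling instant with no unfinished plan. Let $V_i$ be the value of $V$ at the start of round $i$. The scheduled arrival time never increases within a round, so the round lasts at most $V_i+\delta$. The state stays within $C\eta$ of the most recently adopted plan. Hence $|\xi|_\Omega\le C(V_i+\eta)$ during the round, and $|\xi|_\Omega\le C\eta$ at its end. By (2), $V_{i+1}\le C\eta^{1/r}$. Therefore
$$|\xi(t)|_\Omega\le Ce^{-t}|\xi(0)|_\Omega^{1/r}+C\eta^{1/r}.\qquad∎$$

**Remark 2.** In (ii), $\int\|d\|\,dt=O(\delta)$, so the escape is powered by the control input. Because of the tolerance in (14), the same escape occurs for any solver whose paths are within $c\delta$ of the shortest length.

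**Remark 3.** The restriction to two inputs matters. With at least three inputs, a Euclidean input ball and a point target, generic systems have no nontrivial singular minimizers [21]. Then $V$ is locally Lipschitz away from the target [22]. On any fixed small shell $\{R_1\le V\le R_2\}$ with $R_1>0$, the last term of (17) becomes $C\eta\delta$, which excludes the escape.

## 5. Fixed-horizon MPC

Let $T>0$ be fixed, let $P$ be positive definite, and let $Q$ be positive semidefinite.

**Problem 2.**
$$\min_u\int_0^T\big(\|\tilde\xi\|_Q^2+\|u\|_P^2\big)dt\qquad\text{s.t.}\quad\dot{\tilde\xi}=X(\tilde\xi)u,\quad u\in\mathbb U,\quad\tilde\xi(0)=\xi(t_k),\quad\tilde\xi(T)\in\Omega.$$

Near the origin, weak compactness of the inputs gives the existence of minimizers and lower semicontinuity of the optimal cost. We first take $\varepsilon=0$ and $N=\|\cdot\|_P$. The classical Maupertuis principle reduces the problem to a weighted length.

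**Lemma 6.** *There is $c_0>0$, depending only on $X$ and $P$, such that the following holds when $T^2\|Q\|\le c_0$. Let $\gamma_0$ be a path from $\xi\ne0$ to $0$ of sufficiently small length $\Lambda_0$. Then there is a $(\sqrt{2c_0},\Lambda_0)$-weight $\omega$ such that every optimal trajectory from $\xi$ follows a path $\gamma$ with $\int_\gamma\omega\le\int_{\gamma_0}\omega$. The length $\Lambda$ of $\gamma$ is at most $2\Lambda_0$, and the optimal speed satisfies $0.999\le TN(u)/\Lambda\le1.001$ almost everywhere.*

**Proof.** Put $f(\xi)=\|\xi\|_Q^2$. For any $H>0$ and any trajectory of duration $T$ along a path $\gamma$,
$$\int_0^T\big(f+N(u)^2\big)dt\ge2\int_\gamma\sqrt{H+f}-HT, \tag{22}$$
with equality exactly when $N(u)=\sqrt{H+f}$ almost everywhere.

On a short path of length $\Lambda$ ending at $0$, we have $f\le Cc_0\Lambda^2/T^2$. Thus the equation $\int_\gamma(H+f)^{-1/2}=T$ has a root $H(\gamma)$ between $(1-Cc_0)\Lambda^2/T^2$ and $\Lambda^2/T^2$. The speed $\sqrt{H(\gamma)+f}$ respects the input constraint when $\Lambda$ is small. By (22), it is the unique optimal timing of that path.

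Take $H_0=H(\gamma_0)$ and $\omega=\sqrt{1+f/H_0}$. Its Lipschitz constant is at most $\sqrt{\|Q\|/H_0}\le\sqrt{2c_0}/\Lambda_0$. Compare an optimal trajectory with the optimally timed $\gamma_0$, using (22) with $H=H_0$. This gives
$$\Lambda\le\int_\gamma\omega\le\int_{\gamma_0}\omega\le2\Lambda_0.$$
The speed bound follows from the optimal timing of $\gamma$, for small $c_0$. ∎

**Theorem 2.** *Under Assumption 1, let $\varepsilon=0$. There is $c_0>0$, depending only on $X$ and $P$, such that for $T^2\|Q\|\le c_0$ the following hold for Algorithm 1 with Problem 2.*

*(i) If $n=3$, the scheme is uniformly ISS.*

*(ii) If $n\ge4$, there are $R,C>0$ with the following property. For every sufficiently small $\delta$ and every rule for choosing among optimal inputs, some disturbance with $\|d\|\le C\delta$ takes the closed loop from $\xi(0)=0$ to $\|\xi(t)\|\ge R$ at a time $t\le C\log(1/\delta)$. In particular, the scheme is not uniformly ISS.*

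**Proof.** (i) Let $W$ be the optimal cost. Lemma 6, with $\gamma_0$ a shortest path, gives $\Lambda\le2D(\xi,0)$ and $c\Lambda^2\le W(\xi)\le C\Lambda^2$. The first sampling period contributes at least $0.99\,\delta\Lambda^2/T^2\ge c\delta W$ to the cost. The rest of the input, extended by zero, is feasible from the next nominal state. So one nominal step multiplies $W$ by at most $1-c\delta$.

To verify (5) at $\xi\ne0$, insert the arcs of Lemma 1, of total length $s\le C\|\Delta\|/\Lambda$. Traverse them at speed $\Lambda/T$, and then compress time by the factor $1+s/\Lambda$. States and speeds are $O(\Lambda)$, and the original states are displaced by $O(s)$. The new input is admissible, and the cost increases by $O(\Lambda s)=O(\|\Delta\|)$. At $\xi=0$, (5) follows from (2). Thus $W$ is Lipschitz, and (18) and (19) follow as before.

(ii) Fix $h,c,\kappa$ as in the proof of Theorem 1(ii), now for $N=\|\cdot\|_P$, with $c\le0.01$. Reduce $c_0$ so that $c_0\le\kappa^2/4$. For a small fixed $L_*\le\kappa/2$ and $L\le L_*$, apply Lemma 6 with $\gamma_0=\gamma^\pm$. Its weight is a $(\kappa,L)$-weight. Hence every optimal plan from $\xi^\pm(L,y_0)$ satisfies (14). In one period, it covers a length between $0.99$ and $1.01$ times $\delta L/T$.

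Repeat the induction (20) with
$$\varrho_k=\frac{hTy_k}{\delta L_k}.$$
For small $\delta$, the bound $\varrho_k\le1.03$ implies $y_k\le\kappa L_k$. The length covered in one period lies in the range of (15). The second estimate of (21) is unchanged, and the first becomes
$$1+\frac{\delta}{4T}\le\frac{L_{k+1}}{L_k}\le1+\frac{2\delta}{T}.$$
If $2\delta/T\le c$, the ratio $\varrho_{k+1}/\varrho_k$ lies in $[1,1.01]$ for the sign $+$ and in $[0.98,1]$ for the sign $-$. So $\varrho_k$ stays in $[0.97,1.03]$. Each displacement has size at most $Cy_k^2\le C\delta^2$, and (3) gives $\|d\|\le C\delta$.

At the origin, the optimal input is zero. By (3), a disturbance of size $C\delta$ can set $\xi(t_1)=\xi^+(L_1,y_1)$ with $L_1=\delta^2$ and $\varrho_1=1$. From then on, $L_k$ grows exponentially in time and reaches $L_*$ by time $C\log(1/\delta)$. ∎

Feasibility does not depend on the cost, so the next result covers every objective under the constraints of Problem 2. Define the *feasibility margin* $\eta_f(\delta)$ as the supremum of those $\eta$ for which every feasible state, every feasible input and every disturbance lead to a feasible state one period later.

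**Theorem 3.** *Under Assumption 1, fix a sufficiently small $\varepsilon\ge0$ and then a sufficiently small $T>0$. For any cost and all sufficiently small $\delta$:*

*(i) if $n=3$, then $\eta_f(\delta)\ge c$;*

*(ii) if $n\ge4$, then $c\,\delta^{r-1}\le\eta_f(\delta)\le C\delta^2$. Moreover, there is a feasible state at which, whatever admissible input is applied, some disturbance with $\|d\|\le C\delta^2$ destroys feasibility in one period.*

*In particular, $\eta_f(\delta)$ has exact order $\delta^2$ when $r=3$.*

**Proof.** Let $N$ be the norm with unit ball $\mathbb U$. A state is feasible exactly when $V\le T$, and a feasible input leads to a nominal state with $V\le T-\delta$.

For $n=3$, the Lipschitz property of $V^2$ gives $V(\xi(t_{k+1}))^2\le(T-\delta)^2+C\eta\delta$. This is at most $T^2$ when $\eta\le T/C$, which proves (i). In general, (2) gives $V(\xi(t_{k+1}))\le T-\delta+C(\eta\delta)^{1/r}$, which proves the lower bound in (ii).

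For the upper bound, start at $(-T,0,0)$ with $T\le\kappa_0/2$. This state is feasible by Lemma 2(ii). After one period of any admissible input, the nominal state $(-L,y,w)$ satisfies
$$|L-T|\le2\delta,\qquad|y|\le C\delta,\qquad\|w\|\le C\delta^2,\qquad|z|\le C\delta^3.$$
Let the disturbance add $B\delta^3$ to $z$. By (3), this needs only $\|d\|\le CB\delta^2$.

If the resulting state were feasible, it would have a path to $\Omega$ with excess at most $2\delta$ for $\omega=1$. For small $\delta$, Lemma 3 applies with $\kappa=\kappa_0$ and $\ell=C'\delta$, where $C'$ does not depend on $B$. By (6), $B\delta^3\le C''\delta^3$ with $C''$ independent of $B$. This is false for large $B$. ∎

## 6. A closed-form example

Consider the nilpotent model of a robot with one trailer, with a diamond constraint as in [1]:
$$\dot x=u_1,\qquad\dot y=u_2,\qquad\dot w=yu_1+d_w,\qquad\dot z=y^2u_1+d_z,\qquad|u_1|+|u_2|\le1.$$
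Use Problem 1 with $\Omega=\{0\}$. For $m>0$ and $L\ge0$, consider the state $(-L,m,m^2/2,m^3/2)$.

One plan reverses for time $m/2$, which cancels both $w$ and $z$. It then brings $y$ to zero and drives forward to the origin. Its duration is $L+2m$.

For any plan, let $M=\max|y|\ge m$. Integrating $(1-2y^2/M^2)u_1+|u_2|\le1$ gives
$$t_f\ge L+\frac{m^3}{M^2}+2M-m\ge L+2m.$$
Equality forces $M=m$ and $y$ nonincreasing. It also forces $u_1=-1$ where $y=m$, and $u_1=0$ where $0<y<m$. The condition $z(t_f)=0$ then shows that every optimal plan begins with $u=(-1,0)$ for time $m/2$.

Now apply the constant disturbance $d_w=m$, $d_z=m^2$, starting from $L=0$. For every $\delta\le m/2$, Algorithm 1 produces
$$\xi(t)=\big(-t,\ m,\ m^2/2,\ m^3/2\big),\qquad t\ge0.$$
The initial error and the disturbance are arbitrarily small, yet the robot moves away from the target at full speed forever. By Remark 1, the same disturbance is rejected up to a small residual error when $m$ is small and $\delta$ is a sufficiently large multiple of $\sqrt m$. By Theorem 1(iii), Algorithm 2 rejects it in this sense for all small $\delta$.

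## 7. Conclusion

For two-input nonholonomic robots satisfying Assumption 1, the robustness of nominal MPC under fast replanning has been determined for the time-optimal scheme and for the short-horizon quadratic scheme with a zero terminal constraint. Both are uniformly ISS for the unicycle, and both lose this property when a single trailer is attached. The cause is an abnormal curve near which optimal plans begin by reversing. For the time-optimal scheme, retaining the previous plan removes the problem at no nominal cost.

Some questions remain open. For the time-optimal scheme, the smallest disturbance that causes an escape lies between $c\delta^{r-1}$ and $C\delta$, and its exact order has not been found here. The escape theorems also do not cover long horizons with a large state weight, schemes without terminal constraints, or random disturbances.
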